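\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\col}{\operatorname{col}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\bdata}{b^{\mathrm{data}}}

\title{The Computational Cost of Reducing Propagation Loss\\
in Data-Driven Reference Governors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the computation needed to reduce the propagation loss
of a data-driven reference governor, the gap between its tube bound and
the worst output of a fixed data-consistent model. Measurements are
exact and the model set is a polytope. Suppose that the nominal gain
$a$ and the model-deviation gain $\delta$ satisfy $a+\delta<1$ in some
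history norm. The loss can then be reduced to any fraction
$\varepsilon$ of the peak tube margin by a number of linear programs
that depends only on $\varepsilon$, the number of outputs, and
$(1-a)/(1-a-\delta)$. The running time cannot be polynomial in
$1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$. Without contraction,
but with fixed bounds on the impulse responses and coefficients, the
worst response to a prescribed disturbance can be approximated to fixed
accuracy in time $n^{O(\log n)}$, where $n$ is the input size. Under
the exponential time hypothesis, this exponent is nearly optimal and
there is a sharp threshold. For a class of nonnegative single-output
step responses whose output coefficients sum to $\lambda<1$, the peak
can be bounded within a factor $1/(1-\lambda^2)$ in polynomial time and
within $1+\varepsilon$ in time $n^{O(\log n)}$. No constant factor
below $1/(1-\lambda^2)$ is attainable in time $n^{(\log n)^{1-c}}$ for
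any $c>0$.
\end{abstract}

\section{Introduction}

A reference governor accepts a new reference after bounding the outputs
that would follow if the reference were held. Any slack in this bound
restricts tracking. For a known linear model, the bound can be exact.
\citet{gilbert1991} describe the admissible initial conditions by
linear inequalities, and \citet{gilbert1999} use such descriptions to
govern systems with bounded disturbances.

When the model comes from data, the bound must cover every model that
the data leave possible. \citet{tanaskovic2014} use impulse-response
models, whose predictions are linear in the unknown coefficients.
\citet{lauricella2020} bound simulation errors through sets of
multistep predictors. For an autoregressive model, however, the output
at step $j$ is a polynomial of degree up to $j$ in the coefficients.
\citet{nguyen2026} encloses it in a norm-ball tube and obtains a
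recursively feasible governor when the nominal gain and the
model-deviation gain sum to less than one. That paper splits the
conservatism of the tube into an \emph{information loss}, caused by the
data, and a \emph{propagation loss}, caused by the enclosure. At the
row and step reported for its benchmark, the propagation loss is about
$4\times10^{-2}$ and the information loss is about $1.5\times10^{-4}$.
The exact envelope is found there by subdividing the range of a single
unknown parameter. With many unknown coefficients, a uniform
subdivision has exponentially many cells.

Complexity theory explains why exact robust analysis is difficult.
\citet{nemirovskii1993} proves NP-hardness for stability of interval
matrices, and \citet{braatz1994} do so for the structured singular
value. \citet{fu2000} extend the latter result to approximation.
\citet{blondel2000} survey the area, and \citet{vlassis2014} treat
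matrix polytopes given by their vertices. These results concern
uncertain matrices of growing dimension. They do not say how closely
one can approximate the response of a recurrence with few outputs and a
long lag, when the data give inequalities on its coefficients and
stability is not in doubt.

Our tools come from approximation algorithms. \citet{vavasis1992}
handles quadratic programs with few nonconvex directions by subdividing
only those directions. \citet{frieze1999} approximate bounded matrices
by matrices of constant rank through a greedy energy argument. Maurey's
sampling method \citep{pisier1981} underlies quasi-polynomial
algorithms for games and bilinear programs
\citep{lipton2003,alon2013,barman2018}. \citet{aaronson2014} prove a
nearly matching lower bound for free games under the exponential time
hypothesis (ETH), and \citet{braverman2015} carry it over to Nash
equilibria. We also use integers with distinct short sums, in the
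spirit of \citet{bose1962}.

We apply these tools to ask how much of the propagation loss an
algorithm can remove, and at what cost. To our knowledge, the following
results are new. Here $n$ denotes the input size.

\begin{enumerate}
\item \textbf{A lag-independent number of linear programs.}
Under the additive contraction condition $a+\delta<1$ of
\citet{nguyen2026}, in any norm, the loss can be reduced to
$\varepsilon$ times the peak tube margin. The number of linear programs
depends only on $\varepsilon$, the number of outputs, and
$(1-a)/(1-a-\delta)$. It does not depend on the lag, the prediction
step, or the record length. The running time cannot be polynomial in
$1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

\item \textbf{A quasi-polynomial scheme without contraction.}
For fixed bounds on the impulse responses and coefficients, the worst
response to a prescribed disturbance can be approximated in time
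$n^{O(\log n)}$, with error any fixed fraction of the nominal signal
size. This gives the full envelope when the impulse responses share a
sign pattern.

\item \textbf{A sharp threshold.}
Consider single-output step responses from rest with unit steady-state
gain, nonnegative output coefficients of sum $\lambda<1$, and known
reference coefficients with nonnegative partial sums. A two-step bound
approximates the peak within a factor $1/(1-\lambda^2)$. Under ETH, no
smaller constant factor is attainable in time $n^{(\log n)^{1-c}}$ with
$c>0$, although time $n^{O(\log n)}$ suffices for every constant factor
above one. The hard model sets come from one record with no prior
restrictions. The lower bound also limits the reference step that a
governor can certify.
\end{enumerate}

All results assume exact measurements and a polytopic model set. The
constants in both schemes are large, so the schemes identify complexity
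classes and are not proposed for online use. The lower bounds concern
worst-case records, whose disturbances come close to the supplied
bound.

Section~\ref{sec:setup} defines the envelopes and the computational
model. Section~\ref{sec:upper} gives the two approximation schemes.
Section~\ref{sec:lower} constructs the hard records and proves the
lower bounds.

\section{Problem setup}
\label{sec:setup}

\subsection*{Notation}
For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values
of all entries. For a vector, $\|\cdot\|_\infty$ is the largest
absolute entry. Vertical stacking is written $\col$. We identify a
sequence $(x_i)_{i\ge0}$ with the formal series $\sum_ix_i\zeta^i$, so
that products are convolutions.

\subsection{System and model set}
We use the setting of \citet{nguyen2026}. The output is
$y_k\in\mathbb R^p$, the applied reference is $v_k\in\mathbb R^m$, and
the lag is $\ell=L+1$. A model
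$M=[\,F_0\ \cdots\ F_L\ G_0\ \cdots\ G_L\,]$ generates
\begin{equation}
 y_{k+1}=M\phi_k+w_k,\qquad
 \phi_k=\col(y_k,\ldots,y_{k-L},v_k,\ldots,v_{k-L}),\qquad
 \|w_k\|_\infty\le\bar w.
 \label{eq:system}
\end{equation}
The regressor has $n_\phi=\ell(p+m)$ entries. One recorded trajectory,
marked by the subscript $\mathrm d$, and a polyhedral prior
$\mathcal K$ define
\[
 \mathcal P=\{M\in\mathcal K:
 \|y_{\mathrm d,k+1}-M\phi_{\mathrm d,k}\|_\infty\le\bar w
 \text{ for every recorded transition}\}.
\]
Assume that $\mathcal P$ is nonempty and bounded, and fix a nominal
model $\widehat\Theta\in\mathcal P$.

\subsection{Envelopes and propagation loss}
Fix an initial history, a reference $v$ held from time zero, and one
constraint row $H\in\mathbb R^{1\times p}$. Let $b_j(M)$ be the maximum
of $Hy_j$ over the disturbances in \eqref{eq:system}. The
data-compatible envelope is
\[
 \bdata_j=\max_{M\in\mathcal P}b_j(M).
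\]
It is the smallest bound on $Hy_j$ that is valid for all consistent
models.

Write $z=\col(z^{(0)},\ldots,z^{(L)})$ for an output history, with the
newest sample first. Let $\mathsf A_M$ be the block companion matrix
with first block row $[\,F_0\ \cdots\ F_L\,]$. Set
$\widehat{\mathsf A}=\mathsf A_{\widehat\Theta}$,
$E=\col(I_p,0,\ldots,0)$, and $C=E^\top$. The disturbance impulse
response is $\Psi_i(M)=C\mathsf A_M^iE$. Let $\widehat y_t$,
$\widehat z_t$, and $\widehat\phi_t$ be the disturbance-free nominal
output, history, and regressor. Subtraction of the two recurrences
gives
\begin{equation}
 y_j=\widehat y_j+\sum_{t=0}^{j-1}\Psi_{j-1-t}(M)
 \bigl((M-\widehat\Theta)\widehat\phi_t+w_t\bigr).
 \label{eq:error}
\end{equation}

A tube is specified by a history norm $\|\cdot\|_{\mathrm o}$ and
numbers $a,\delta,d,\mu_t$ such that
\begin{equation}
\begin{aligned}
 \|\widehat{\mathsf A}\|_{\mathrm o}&\le a,&
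 \|\mathsf A_M-\widehat{\mathsf A}\|_{\mathrm o}&\le\delta,\\
 |HCz|&\le d\|z\|_{\mathrm o},&
 \bigl\|E\bigl((M-\widehat\Theta)\widehat\phi_t+w\bigr)\bigr\|_{\mathrm o}
 &\le\mu_t
\end{aligned}
\label{eq:tube-data}
\end{equation}
for all $M\in\mathcal P$, all $z$, and all $\|w\|_\infty\le\bar w$.
The matrix norm here is induced. With $q=a+\delta$, the radii and the
tube envelope are
\[
 \rho_0=0,\qquad\rho_{t+1}=q\rho_t+\mu_t,\qquad
 b_j^{\mathrm{tube}}=H\widehat y_j+d\rho_j.
\]
\citet{nguyen2026} takes the smallest $a,\delta,d$, takes $\mu_t$ to be
the sum of the largest mismatch and disturbance norms, and requires
$q<1$ for the terminal certificate. We call $q<1$ \emph{additive
contraction}.

The propagation loss is $b_j^{\mathrm{tube}}-\bdata_j$. It can equal the
whole margin $d\rho_j$. For example, take $y_{k+1}=fy_k+(1-f)v_k$ with
$0\le f\le q$, nominal $f=0$, and $H=1$. A unit step from rest gives
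$\bdata_j=\widehat y_j=1$ and $d\rho_j=q^j$ for $j\ge1$.

\subsection{Computational model and objective}
We seek upper bounds on $\bdata_j$ with a small excess. Algorithms are
deterministic and all inputs are rational. The input size $n$ is their
total bit length, plus $j$ when a prediction step is specified.

When a tube is supplied, its data consist of the numbers in
\eqref{eq:tube-data} and a rational basis of $\mathbb R^p$ whose
coordinates $u_1,\ldots,u_p$ satisfy
\begin{equation}
 \max_b|u_b|\le\|Eu\|_{\mathrm o}\le\chi\max_b|u_b|,\qquad\chi=2p.
 \label{eq:basis}
\end{equation}
Such a basis exists for every norm. Auerbach's lemma gives a real basis
with $\chi=p$, and rescaling and rounding cost at most a factor of two.
For a weighted infinity norm, a rescaled standard basis suffices.

\section{Approximation of the data-compatible envelope}
\label{sec:upper}

\subsection{Additive contraction}
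If the impulse response in \eqref{eq:error} were known, maximization
over $M$ would be a linear program. We therefore divide $\mathcal P$
into cells on which the impulse response is nearly constant in a
suitable weighted norm. The cutting directions come from the following
version of the energy argument of \citet{frieze1999}.

\begin{proposition}[Few directions suffice]
\label{prop:directions}
Let $h_1,\ldots,h_s$ be rational vectors of norm at most one for a
rational inner product. Let $\sigma_k\ge0$ be rational with
$\sum_k\sigma_k\le1$, and put
$\mathcal Z=\{\sum_k\xi_kh_k:|\xi_k|\le\sigma_k\}$.
For a positive integer $Z$, one can compute in polynomial time at most
$Z^4$ linear functionals with the following properties.
\begin{enumerate}
\item \textit{Range.} Each functional maps $\mathcal Z$ into $[-1,1]$.
\item \textit{Separation.} If the values at $x,x'\in\mathcal Z$ differ
by at most $1/(2Z^3)$ for every functional, then $\|x-x'\|\le3/Z$.
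\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Greedy subspace.}
For a subspace $V$, let $h_k^\perp$ be the component of $h_k$
orthogonal to $V$. Start from $V=\{0\}$ and stop when
\begin{equation}
 \sum_{k,k'}\sigma_k\sigma_{k'}
 |\langle h_k^\perp,h_{k'}^\perp\rangle|\le Z^{-2}.
 \label{eq:stop}
\end{equation}
If this fails, some $k'$ has
$\sum_k\sigma_k|\langle h_k^\perp,h_{k'}^\perp\rangle|>Z^{-2}$.
The Cauchy--Schwarz inequality gives
$\sum_k\sigma_k\langle h_k^\perp,h_{k'}^\perp\rangle^2>Z^{-4}$.
Since $\|h_{k'}^\perp\|\le1$, adding $h_{k'}$ to $V$ lowers
$\sum_k\sigma_k\|h_k^\perp\|^2$ by more than $Z^{-4}$. This sum is
initially at most one, so the process stops with $\dim V\le Z^4$.

\textit{Functionals.}
Rational Gram--Schmidt orthogonalization and rescaling give an
orthogonal basis of $V$ with norms in $[1/2,1]$. Use the inner products
with these vectors. The range claim holds because $\mathcal Z$ lies in
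the unit ball. Under the separation hypothesis, the projection of
$x-x'$ onto $V$ has squared norm at most
$Z^4\cdot4\cdot(2Z^3)^{-2}=Z^{-2}$. By \eqref{eq:stop}, both $x$ and
$x'$ lie within $1/Z$ of $V$. The triangle inequality finishes the
proof.
\end{proof}

\begin{theorem}[Lag-independent number of linear programs]
\label{thm:additive}
Suppose that tube data with $q=a+\delta<1$ are supplied. For $j\ge1$
and $0<\varepsilon\le1$, set
\[
 \Lambda=\frac{1-a}{1-q},\qquad
 \overline\Delta_j=\max_{t\le j}d\rho_t,\qquad
 Z=\left\lceil\frac{96p^8\Lambda^2}{\varepsilon}\right\rceil.
\]
At most $2(4Z^3)^{p^3Z^4}$ linear programs in the variable $M$ yield a
number $\overline b_j$ with
\begin{equation}
 \bdata_j\le\overline b_j\le\bdata_j+\varepsilon\overline\Delta_j.
 \label{eq:additive}
\end{equation}
The total running time is at most this count times a polynomial in $n$
and $Z$ of absolute degree.
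\end{theorem}

\begin{proof}
If $\delta=0$, then $b_j(M)$ is affine in $M$ and one program suffices.
If $\overline\Delta_j=0$, then $\bdata_j=H\widehat y_j$. Assume that
both are positive. Give $\mathbb R^p$ the norm $\|Eu\|_{\mathrm o}$,
and write all entries in the basis \eqref{eq:basis}. The absolute value
of each entry of an operator or linear functional is then at most
$\chi$ times its norm.

\textit{Loop series.}
Write $\mathsf A_M=\widehat{\mathsf A}+ED_M$, where $D_M$ is affine in
$M$. Define
\[
 g_i=H\Psi_i(M),\qquad\widehat g_i=H\Psi_i(\widehat\Theta),\qquad
 \kappa_0=0,\qquad\kappa_k=D_M\widehat{\mathsf A}^{k-1}E\quad(k\ge1).
\]
By \eqref{eq:tube-data}, $\widehat g_i$ has norm at most $da^i$, and
$\kappa_k$ has norm at most $\delta a^{k-1}$. The identity
\[
 (I-\zeta\mathsf A_M)(I-\zeta\widehat{\mathsf A})^{-1}E=E(I-\kappa)
\]
gives $g=\widehat gU$ with $U=(I-\kappa)^{-1}$. Expanding $U$ in powers
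of $\kappa$ bounds the norms of its coefficients by the coefficients of
\[
 S=\Bigl(1-\frac{\delta\zeta}{1-a\zeta}\Bigr)^{-1}
  =\frac{1-a\zeta}{1-q\zeta}.
\]
These coefficients are nonnegative and sum to $\Lambda$.

Use primes for a second model $M'\in\mathcal P$. Then
$g-g'=\widehat gU(\kappa-\kappa')U'$. Scalar series commute, so entry
$f$ of this row is
\begin{equation}
 (g-g')^{f}=\sum_{b,c,e=1}^p
 U^{bc}\,(U')^{ef}\,\bigl[\widehat g^{\,b}(\kappa-\kappa')^{ce}\bigr].
 \label{eq:commute}
\end{equation}
Superscripts $b,c,e,f$ denote entries. The bracket is linear in $M-M'$.

\textit{Weights from the tube.}
For a scalar series $x$, let
$|x|_\mu=\sum_{t<j}\mu_t|x_{j-1-t}|$. For $0\le i<j$, let $r_i$ be the
coefficient of $\zeta^{j-1-i}$ in $\mu S^2$. The coefficient bounds on
$U$ and $U'$ give
\begin{equation}
 \bigl|U^{bc}(U')^{ef}x\bigr|_\mu\le\chi^2\sum_{i<j}r_i|x_i|.
 \label{eq:majorant}
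\end{equation}
Put $\pi_i=dq^ir_i$. The coefficient of $\zeta^t$ in
$\mu/(1-q\zeta)$ is $\rho_{t+1}$. Hence
\begin{equation}
 0<\sum_{i<j}\pi_i=d\sum_{i<j}(S^2)_i\,\rho_{j-i}
 \le\Lambda^2\overline\Delta_j.
 \label{eq:mass}
\end{equation}
On the coordinates with $\pi_i>0$, use the inner product
$\langle x,x'\rangle=\sum_i\pi_ix_ix_i'/\sum_i\pi_i$.

\textit{Cells.}
Fix $b,c,e$. For $1\le k<j$ and $0\le i<j$, define
\[
 (h_k)_i=\frac{\widehat g^{\,b}_{i-k}}{\chi dq^{i-k}},\qquad
 \xi_k(M)=\frac{\kappa_k^{ce}}{\chi q^k},\qquad
 \sigma_k=\frac{\delta a^{k-1}}{q^k},
\]
with $(h_k)_i=0$ for $i<k$. Then $\|h_k\|\le1$,
$|\xi_k(M)|\le\sigma_k$, and $\sum_k\sigma_k\le\delta/(q-a)=1$. The
vector $X(M)=\sum_k\xi_k(M)h_k$ is affine in $M$ and satisfies
\begin{equation}
 (\widehat g^{\,b}\kappa^{ce})_i=\chi^2dq^iX_i(M).
 \label{eq:X}
\end{equation}
Apply Proposition~\ref{prop:directions} for each of the $p^3$ triples
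$(b,c,e)$. This gives at most $p^3Z^4$ affine functions from
$\mathcal P$ to $[-1,1]$. Cut the range of each into $4Z^3$ equal closed
intervals. The resulting cells are at most $(4Z^3)^{p^3Z^4}$ polytopes
that cover $\mathcal P$.

If $M$ and $M'$ share a cell, then $\|X(M)-X(M')\|\le3/Z$ for every
triple. By \eqref{eq:majorant}--\eqref{eq:X} and the Cauchy--Schwarz
inequality, each term of \eqref{eq:commute} has $|\cdot|_\mu$ at most
\[
 \chi^4\sum_i\pi_i|X_i(M)-X_i(M')|
 \le\frac{3\chi^4\Lambda^2\overline\Delta_j}{Z}.
\]
Summing over $b,c,e,f$ and using $\chi=2p$ yields
\begin{equation}
 \sum_f\bigl|(g-g')^f\bigr|_\mu
 \le\frac{48p^8\Lambda^2\overline\Delta_j}{Z}
 \le\frac{\varepsilon\overline\Delta_j}{2}.
 \label{eq:cell}
\end{equation}

\textit{Linear programs.}
For each cell, one program finds a point $M'$ or shows that the cell is
empty. A second maximizes over the cell the function
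\[
 l_{M'}(M)=H\widehat y_j+\sum_{t<j}
 \Bigl(g'_{j-1-t}(M-\widehat\Theta)\widehat\phi_t
 +\max_{\|w\|_\infty\le\bar w}g'_{j-1-t}w\Bigr),
\]
which is affine in $M$. By \eqref{eq:tube-data} and \eqref{eq:basis},
every coordinate of $(M-\widehat\Theta)\widehat\phi_t+w_t$ has absolute
value at most $\mu_t$. Thus \eqref{eq:error} and \eqref{eq:cell} give
$|l_{M'}(M)-b_j(M)|\le\varepsilon\overline\Delta_j/2$ on the cell. The
largest optimal value plus $\varepsilon\overline\Delta_j/2$ satisfies
\eqref{eq:additive}. All numbers arise from matrix powers of order at
most $j$, orthogonalization, and linear programming, so they have
polynomial bit length.
\end{proof}

The proof uses the additive form of $q$ to bound each $\kappa_k$
separately by a known summable sequence. The gains $a$ and $q$ may be
arbitrarily close to one, provided that $\Lambda$ stays bounded.

Finitely many steps suffice to certify a held reference. For $t\ge L$,
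the disturbance-free history of each model satisfies
$z_{t+1}-z_t=\mathsf A_M^{t-L}(z_{L+1}-z_L)$. Summing these increments
and the disturbance terms gives, for $j\ge J\ge L$,
\[
 \bdata_j\le\bdata_J+\frac{d\,q^{J-L}}{1-q}
 \bigl(\|\widehat z_{L+1}-\widehat z_L\|_{\mathrm o}
       +\rho_L+\rho_{L+1}+\mu_0\bigr).
\]
The resulting test need not pass again at the next sample. Safety does
not require it to pass. As in \citet{gilbert2002}, a governor can keep
its last certified reference whenever no candidate is accepted.

\subsection{Bounded gains without contraction}
Without a termwise bound on the loop series, we cover the possible
output trajectories by sampling. The step from a sampled net to linear
feasibility problems follows \citet{alon2013} and \citet{barman2018}.

\begin{theorem}[Quasi-polynomial scheme]
\label{thm:qptas}
Fix a disturbance sequence. Let $y_t(M)$ be the response of model $M$
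to it, let $\phi_t^\circ$ be the corresponding nominal regressor, and
put $\sigma=\max_{t<j}\|\phi^\circ_t\|_\infty$. Suppose that a supplied
$K\ge1$ satisfies, for all $M\in\mathcal P$,
\[
 \sum_{i<j}\|\Psi_i(M)\|_1\le K,\qquad
 1+\sum_{i=0}^L\|F_i\|_1\le K,\qquad
 \|M-\widehat\Theta\|_1\le K.
\]
For $0<\varepsilon\le1$, one can compute in time
$n^{O(K^8\varepsilon^{-2}\log n)}$ numbers
$\overline y_1,\ldots,\overline y_j$ with
\[
 0\le\overline y_t-\max_{M\in\mathcal P}Hy_t(M)
 \le\varepsilon\sigma\|H\|_1.
\]
\end{theorem}

\begin{proof}
\textit{A net for the errors.}
The error $e_t(M)=y_t(M)-y_t(\widehat\Theta)$ vanishes for $t\le0$ and
obeys
\[
 e_{t+1}=\sum_{i=0}^LF_ie_{t-i}+(M-\widehat\Theta)\phi_t^\circ.
\]
Thus $e_t=\sum_{i<t}\Psi_i(M)(M-\widehat\Theta)\phi^\circ_{t-1-i}$.
For $0\le i<j$, $b\le p$, and $c\le n_\phi$, define an atom as follows.
At times $i<t\le j$, its component $b$ is entry $c$ of
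$\phi^\circ_{t-1-i}$. All its other values are zero. The atoms do not
depend on $M$ and are bounded by $\sigma$. The signal $e(M)$ is a
linear combination of atoms whose absolute coefficients sum to at most
$K^2$. It is therefore the mean of a random signal that is either zero
or $\pm K^2$ times an atom.

Set $\eta=\varepsilon/(2K^2)$ and
$r=\lceil2K^4\eta^{-2}\rceil\lceil\log_2(2pj)\rceil$. Average $r$
independent copies. By Hoeffding's inequality, the probability that
some entry differs from its mean by more than $\eta\sigma$ is at most
$2pj\exp(-r\eta^2/(2K^4))<1$. Hence every $e(M)$ is uniformly within
$\eta\sigma$ of one of the at most $(2jpn_\phi+1)^r$ possible averages.

\textit{Feasibility test.}
Extend each average $\widetilde e$ by zero to $t\le0$. Accept it if
some $M\in\mathcal P$ satisfies
\[
 \Bigl\|\widetilde e_{t+1}-\sum_iF_i\widetilde e_{t-i}
 -(M-\widehat\Theta)\phi^\circ_t\Bigr\|_\infty\le K\eta\sigma,
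 \qquad0\le t<j.
\]
This is a linear program. An average within $\eta\sigma$ of some $e(M)$
is accepted, by the bound on the $F_i$. Conversely, if $M$ witnesses
acceptance, then $\widetilde e-e(M)$ is the response of $M$ to the
displayed residual. Its entries are at most $K^2\eta\sigma$ in absolute
value.

\textit{Output.}
Let $\overline y_t$ be $Hy_t(\widehat\Theta)+\eta\sigma\|H\|_1$ plus
the largest accepted value of $H\widetilde e_t$. The first observation
makes this an upper bound. The second limits its excess to
$(K^2+1)\eta\sigma\|H\|_1\le\varepsilon\sigma\|H\|_1$.
\end{proof}

If every entry of every $H\Psi_i(M)$ has a known weak sign on
$\mathcal P$, one disturbance sequence maximizes $Hy_j$ for all models.
The theorem then approximates $\bdata_j$. We make no such claim for
unknown signs. There the disturbance term involves maximization of a
$1$-norm over a polytope, which is NP-hard \citep{mangasarian1986}.

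\section{Lower bounds}
\label{sec:lower}

In this section, $p=m=1$, $H=1$, and there are no prior restrictions.
The initial history is zero and the held reference is one. For rational
$\lambda\in(0,1)$, let $\mathcal C_\lambda$ be the class of records,
with their disturbance bounds, whose consistent models share the same
$G_0,\ldots,G_L$ and satisfy
\[
 F_i\ge0,\qquad\sum_{i=0}^LF_i=\lambda,\qquad
 \sum_{i=0}^LG_i=1-\lambda,\qquad
 s_t:=\sum_{i<\min\{t,\ell\}}G_i\ge0\quad(t\ge1).
\]
Set $s_t=0$ for $t\le0$. The disturbance-free step response is
\begin{equation}
 y_t=s_t+\sum_{i=0}^LF_iy_{t-1-i}.
 \label{eq:step}
\end{equation}
These models have unit steady-state gain. They all contract the norm
$\max_i\lambda^{i/\ell}|z^{(i)}|$ by the factor $\lambda^{1/\ell}$.
Their impulse responses are nonnegative and sum to $1/(1-\lambda)$, so
the worst disturbance is $w_t\equiv\bar w$, and it adds at most
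$\bar w/(1-\lambda)$. We study the peak envelope $B=\sup_j\bdata_j$.

\subsection{Records with a prescribed model set}
Successive regressors of a record overlap, so their inequalities cannot
be chosen independently. The next construction makes all unwanted
inequalities redundant.

\begin{proposition}[Realization by one record]
\label{prop:record}
Let $\bar w>0$, and let
$\mathcal Q=\{M:Mc_i\ge\beta_i,\ i=1,\ldots,I\}$ be nonempty, with
rational data. Suppose that $\|M\|_1\le D$ and $\max_k|F_k|\le1/2$ on
$\mathcal Q$, with $D$ supplied. One can construct in polynomial time
a record of $I(\ell+1)$ samples for which $\mathcal P=\mathcal Q$.
\end{proposition}

\begin{proof}
Put $\theta=\bar w/(2+2D)$. Rescale the inequalities so that
$\|c_i\|_\infty\le\theta$ and $|\beta_i|\le\theta$. Block $i$ of the
record begins with the $\ell$ output and reference samples that form
the regressor $c_i$. Its last sample has output $\bar w+\beta_i$ and
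reference zero. Concatenate the blocks.

The transition into the last sample of block $i$ is consistent exactly
when $\beta_i\le Mc_i\le\beta_i+2\bar w$. Hence
$\mathcal P\subseteq\mathcal Q$. Now let $M\in\mathcal Q$. The upper
inequality holds because $Mc_i-\beta_i\le(D+1)\theta=\bar w/2$. Every
other transition has a target bounded by $\theta$. Its regressor is
also bounded by $\theta$ after subtraction of $\bar w$ from at most one
output entry. The absolute residual is at most
$\theta+D\theta+\bar w/2=\bar w$. Thus $M\in\mathcal P$.
\end{proof}

In particular, any member of $\mathcal Q$ could be the plant that
produced the record.

\subsection{Games as step responses}
A free game is a table $V(x_1,x_2,o_1,o_2)\in\{0,1\}$ indexed by two
questions and two answers. Each of two players receives one question
and chooses one answer. The questions are independent and uniform. The
value $\val$ is the largest probability of $V=1$ over strategies
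$o_1(x_1)$ and $o_2(x_2)$. Independent randomization by the players
does not increase it. Let $N_Q$ be the number of question pairs.

We represent a strategy by the output coefficients. Two passes through
\eqref{eq:step} then sample that strategy twice, and the total delay
identifies both samples.

\begin{proposition}[Encoding of a free game]
\label{prop:game}
Fix an even integer $R\ge2$. Given a free game with $N_Q\ge2$ and
rationals $\lambda\in(0,1)$ and $\bar w>0$, one can construct in
polynomial time a record in $\mathcal C_\lambda$ with $s_t\le1$ for all
$t$. Its lag $\ell=T+1\ge N_Q$ depends only on the game and $R$. The
disturbance-free step responses have the following properties.
\begin{enumerate}
\item \textit{Large peak.} If $\val=1$, some consistent model has
$y_T\ge1+\lambda^2+\lambda^4+\cdots+\lambda^R$.
\item \textit{Uniform bound.} With $\gamma=\max\{\val,R/N_Q\}$, every
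consistent model has
$y_t\le1+(\gamma+\lambda^{R+1})/(1-\lambda)$ for all $t$.
\item \textit{Second-order bound.} If $R=2$, every consistent model has
$y_T\le1+\lambda^2\val+\lambda^3/(1-\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Strategies.}
Let $\mathcal U$ be the set of tuples $u=(x_1,x_2,o_1,o_2)$. Call $u$
and $u'$ compatible if
\[
 V(x_1,x_2',o_1,o_2')=V(x_1',x_2,o_1',o_2)=1.
\]
Let $\Pi$ be the polytope of distributions on $\mathcal U$ whose
marginal on $(x_1,x_2)$ is uniform. Draw $u,u'$ independently from
$\pi\in\Pi$. The pairs $(x_1,o_1)$ and $(x_2',o_2')$ are independent
and have uniform questions, so they describe two independent randomized
strategies. Therefore
\begin{equation}
 \Pr(u,u'\text{ are compatible})\le\val,\qquad
 \max_u\pi(u)\le1/N_Q.
 \label{eq:compatible}
\end{equation}
Call a multiset \emph{good} if its size is even and at most $R$, and
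any two of its members, counted with multiplicity, are compatible. The
empty multiset is good.

\textit{Delays.}
Number the elements of $\mathcal U$ as $1,\ldots,N_U$. Define
\[
 W=4RN_U^{4R}+1,\qquad\tau(u)=\sum_{i=0}^{4R-1}u^iW^i.
\]
For $c\in\mathbb Z^{\mathcal U}$, put $\tau(c)=\sum_uc_u\tau(u)$, and
identify a multiset with its vector of multiplicities. Suppose that
$\|c\|_1\le4R$ and $\tau(c)=0$. Each integer $\sum_uc_uu^i$ with $i<4R$
has absolute value below $W$. Successive reduction modulo $W$ shows
that all of them vanish. Since $c$ has at most $4R$ nonzero entries,
the Vandermonde determinant gives $c=0$. Thus
\begin{equation}
 \tau\text{ is injective on }
 \{c\in\mathbb Z^{\mathcal U}:\|c\|_1\le2R\}.
 \label{eq:injective}
\end{equation}

\textit{Model set.}
Let $T=1+R\max_u\tau(u)$ and $\ell=T+1$. For fixed $R$, these numbers
are polynomial in $N_U$, and $\ell\ge N_U\ge N_Q$. For $1\le t\le T$,
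set $s_t=1$ if $T-t=\tau(c)$ for some good multiset $c$, and set
$s_t=0$ otherwise. Set $s_t=1-\lambda$ for $t>T$. Define
\[
 G_i=s_{i+1}-s_i,\qquad F_{\tau(u)-1}=\lambda\pi(u),
\]
with all other $F_i$ zero. As $\pi$ ranges over $\Pi$, these models
form a polytope with $O(\ell)$ defining inequalities. They satisfy
$\|M\|_1\le1+\ell$ and $0\le F_i\le1/2$.
Proposition~\ref{prop:record} realizes this polytope by a record, which
belongs to $\mathcal C_\lambda$. Iteration of \eqref{eq:step} gives
\begin{equation}
 y_t=\sum_{k\ge0}\lambda^k\,
 \mathbb E\,s_{t-\tau(u_1)-\cdots-\tau(u_k)},
 \label{eq:expansion}
\end{equation}
where $u_1,u_2,\ldots$ are independent with distribution $\pi$.

\textit{Large peak.}
If $\val=1$, let $\pi$ be uniform on the tuples
$(x_1,x_2,o_1(x_1),o_2(x_2))$ of a winning pair of strategies. Any two
such tuples are compatible, including two equal ones. At $t=T$, the
expectation in \eqref{eq:expansion} is one for every even $k\le R$. The
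other terms are nonnegative.

\textit{Upper bounds.}
Fix $\pi\in\Pi$ and $t\le T$. The terms with $k>R$ sum to at most
$\lambda^{R+1}/(1-\lambda)$. For $k\le R$, let $c^{(k)}$ be the
multiset of $u_1,\ldots,u_k$. The expectation in \eqref{eq:expansion}
is the probability $P_k$ that $T-t=\tau(c'-c^{(k)})$ for some good $c'$.
Here $\|c'-c^{(k)}\|_1\le2R$. By \eqref{eq:injective}, at most one
integer vector $c$ with $\|c\|_1\le2R$ has $\tau(c)=T-t$. If there is
none, then $P_0=\cdots=P_R=0$. Otherwise,
\[
 P_k=\Pr\bigl(c+c^{(k)}\text{ is a good multiset}\bigr),\qquad k\le R.
\]

If $c$ has a negative entry, the corresponding tuple must be sampled.
Then $P_k\le k/N_Q\le\gamma$ by \eqref{eq:compatible}. If $c\ge0$ and
$k\ge2$, the samples $u_1$ and $u_2$ must be compatible, so
$P_k\le\val$. Moreover, parity forces $P_0=0$ or $P_1=0$. In every
case,
\[
 \sum_{k\le R}\lambda^kP_k\le1+\frac{\gamma}{1-\lambda}.
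\]
This proves the uniform bound for $t\le T$. For $t>T$,
\eqref{eq:step} expresses $y_t$ as a convex combination of one and
earlier outputs, so the bound persists. Finally, $t=T$ gives $c=0$,
$P_0=1$, $P_1=0$, and $P_2\le\val$. This proves the second-order bound.
\end{proof}

\subsection{A sharp threshold}
We use ETH in the form that 3SAT with $\nu$ clauses cannot be decided
in time $2^{o(\nu)}$ \citep{impagliazzo2001}. We also use the following
theorem of \citet{aaronson2014}.
\begin{quote}
For every constant $\gamma>0$, a 3SAT formula with $\nu$ clauses can be
mapped in time $2^{\nu^{1/2+o(1)}}$ to a free game whose value is one
if the formula is satisfiable and at most $\gamma$ otherwise.
\end{quote}

To state the consequence for a governor, impose the constraint $y\le h$
with $h\ge\bar w/(1-\lambda)$, so that holding zero is safe. Let
$\alpha_\star$ be the largest $\alpha\in[0,1]$ for which holding
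$v=\alpha$ from rest is safe for every consistent model and disturbance
sequence. This is the certified fraction of a unit request when there
is no propagation loss.

\begin{theorem}[Threshold for the peak envelope]
\label{thm:threshold}
Fix a rational $\lambda\in(0,1)$ and constants $\varepsilon,c\in(0,1)$.
The following statements hold for records in $\mathcal C_\lambda$.
\begin{enumerate}
\item \textit{Polynomial time.} A number $\overline B$ with
$B\le\overline B\le B/(1-\lambda^2)$ can be computed with $\ell$ linear
programs.
\item \textit{Quasi-polynomial time.} A number $\overline B$ with
$B\le\overline B\le(1+\varepsilon)B$ can be computed in time
$n^{O(\log n)}$.
\item \textit{Lower bound.} Under ETH, no algorithm with running time
$n^{O((\log n)^{1-c})}$ always returns $\overline B$ with
\[
 B\le\overline B\le\Bigl(\frac1{1-\lambda^2}-\varepsilon\Bigr)B.
\]
\item \textit{Reference authority.} Under ETH, no algorithm with that
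running time always returns $\alpha$ with
$(1-\lambda^2+\varepsilon)\alpha_\star\le\alpha\le\alpha_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Finite horizon.}
Let $\widetilde s_t=s_t+\bar w$ for $t\ge1$ and $\widetilde s_t=0$
otherwise. Write $(F*x)_t=\sum_iF_ix_{t-1-i}$. The sequence
$b_t=b_t(M)$, extended by zero to $t\le0$, is nonnegative and solves
$b=\widetilde s+F*b$. Put $b_\infty=1+\bar w/(1-\lambda)$. For
$t\ge\ell$,
\[
 b_t-b_\infty=\sum_iF_i(b_{t-1-i}-b_\infty).
\]
Thus $b_t\to b_\infty$, and for $t\ge\ell$, $b_t$ is at most the larger
of $b_\infty$ and the preceding maximum. It follows that
\[
 B=\max\{b_\infty,B_\ell\}\ge1,\qquad
 B_\ell=\max_{t\le\ell}\bdata_t.
\]

\textit{Polynomial time.}
The sequence $\widetilde s$ is the same for all consistent models. The
number
\[
 B_1=\max\Bigl\{b_\infty,\ \max_{t\le\ell}\max_{M\in\mathcal P}
 (\widetilde s+F*\widetilde s)_t\Bigr\}
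\]
therefore needs one program to find $\widetilde s$ and one for each of
$t=2,\ldots,\ell$. The identity $b=\widetilde s+F*\widetilde s+F*F*b$
gives $B_1\le B$ and $B_\ell\le B_1+\lambda^2B_\ell$. Return
$B_1/(1-\lambda^2)$.

\textit{Quasi-polynomial time.}
Apply Theorem~\ref{thm:qptas} with any consistent nominal, $j=\ell$,
$w_t\equiv\bar w$, and $K=2/(1-\lambda)$. The nominal outputs and
references lie in $[0,B]$, so $\sigma\le B$. Return the largest of
$b_\infty,\overline y_1,\ldots,\overline y_\ell$.

\textit{Hard records.}
Fix a small rational $\eta>0$. Choose an even $R\ge2$ and a rational
$\gamma\in(0,1)$ with $(2\gamma+\lambda^{R+1})/(1-\lambda)\le\eta$. Map
a formula with $\nu$ clauses to a free game with this $\gamma$.
Replacing every question of one player by the same number of copies
preserves the value, so we may assume $N_Q\ge R/\gamma$. Apply
Proposition~\ref{prop:game} with $\bar w=\gamma$.

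If the formula is unsatisfiable, then $B\le1+\eta$. If it is
satisfiable, some consistent model has a disturbance-free response with
\[
 y_T\ge\frac{1-\lambda^{R+2}}{1-\lambda^2}\ge\frac1{1-\lambda^2}-\eta.
\]
For sufficiently small $\eta$, an algorithm as in statement~3 separates
the two cases. For statement~4, take $h=1+\eta$. The first case has
$\alpha_\star=1$. By linearity, the second has
\[
 \alpha_\star\le\frac{1+\eta}{(1-\lambda^2)^{-1}-\eta}
 <1-\lambda^2+\varepsilon
\]
for sufficiently small $\eta$. Such an algorithm again separates the
cases.

\textit{Running time.}
The record has size $n\le2^{\nu^{1/2+o(1)}}$ and is built in time of
the same form. Either algorithm would decide the formula in time
\[
 2^{\nu^{1/2+o(1)}}+2^{O((\log n)^{2-c})}\le2^{\nu^{1-c/2+o(1)}},
\]
which contradicts ETH.
\end{proof}

Since $1/(1-\lambda^2)$ is unbounded as $\lambda\to1$, ETH rules out
every constant approximation factor in polynomial time on the union of
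these classes. This holds even though the models of each record
contract a common norm. For fixed $\lambda$, the hard records satisfy
the hypotheses of Theorem~\ref{thm:qptas} with constant $K$. Under ETH,
the factor $\log n$ in its exponent therefore cannot be replaced by
$(\log n)^{1-c}$. Statement~2 also explains the use of ETH. For fixed
$\lambda$ and $\varepsilon$, approximating $B$ is not NP-hard unless
all of NP has quasi-polynomial algorithms.

\subsection{Dependence on accuracy under additive contraction}
With a small coefficient sum, the same construction satisfies additive
contraction. It then limits how far Theorem~\ref{thm:additive} can be
improved.

\begin{proposition}[No fully polynomial scheme]
\label{prop:fptas}
Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves
\eqref{eq:additive} in time polynomial in $n$ and $1/\varepsilon$, even
for $p=m=1$ and $\Lambda=2$.
\end{proposition}

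\begin{proof}
\textit{Game.}
Given a 3SAT formula, ask one player for an assignment to the variables
of a clause and the other for the value of a variable. Accept if the
assignment satisfies the clause and agrees with the second answer
whenever that variable occurs in the clause. This free game has value
one if the formula is satisfiable and at most $1-1/N_Q$ otherwise. We
may assume $N_Q\ge2$. Apply Proposition~\ref{prop:game} with $R=2$,
$\lambda=1/(16\ell)$, and $\bar w=\lambda^3$. This choice is possible
because $\ell$ does not depend on $\lambda$.

\textit{Tube data.}
Set $a=1-1/(2\ell)$ and $\|z\|_{\mathrm o}=\max_ia^i|z^{(i)}|$. Then
$a^{-i}\le2$ for $i\le L$. For any consistent nominal, this gives
$\|\widehat{\mathsf A}\|_{\mathrm o}\le\max\{a,2\lambda\}=a$ and
$\|\mathsf A_M-\widehat{\mathsf A}\|_{\mathrm o}\le4\lambda$. The
reference coefficients are common to all models, and
$0\le\widehat y_t\le1/(1-\lambda)$. Hence
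\[
 |(M-\widehat\Theta)\widehat\phi_t|+\bar w
 \le\frac{2\lambda}{1-\lambda}+\lambda^3\le4\lambda.
\]
Thus \eqref{eq:tube-data} holds with $\delta=\mu_t=4\lambda$ and $d=1$.
Since $1-a=8\lambda$, we obtain $1-q=4\lambda$, $\Lambda=2$, and
$\overline\Delta_T\le1$.

\textit{Gap.}
A satisfiable formula gives $\bdata_T\ge1+\lambda^2$. Since
$1/N_Q\ge16\lambda$, an unsatisfiable formula gives
\[
 \bdata_T\le1+\lambda^2-16\lambda^3+\frac{2\lambda^3}{1-\lambda}
 \le1+\lambda^2-13\lambda^3.
\]
Accuracy $\varepsilon=\lambda^3$ separates the cases, and
$1/\varepsilon$ is polynomial in the size of the formula.
\end{proof}

\section{Conclusion}

For exact measurements and a polytopic model set, additive contraction
does more than close the tube recursion. It permits the propagation
loss to be reduced to any fixed fraction of the peak tube margin. For a
fixed number of outputs and bounded $\Lambda$, the number of linear
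programs is independent of the lag, prediction step, and record length.

A common contracted norm does not by itself make the peak envelope easy
to approximate. On the class $\mathcal C_\lambda$, and under ETH, the
best constant factor available in polynomial time is exactly
$1/(1-\lambda^2)$. Every smaller constant factor above one is available
in time $n^{O(\log n)}$, and that exponent is nearly optimal. We have
not determined whether the dependence on $\Lambda$ in
Theorem~\ref{thm:additive} is necessary, or whether the lower bounds
persist for records with random disturbances.

\end{document}
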